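\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}\hspace{0.1in}}

\title{Repeated Attention-based Client Selection\\ Beats Every Low-Order Similarity Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention-based Personalized Federated Learning (PFL) selects similar clients, aggregates their models, and selects again. We prove that this feedback can reduce the data needed per client from polynomial to polylogarithmic. On a hierarchical Gaussian population of $n$ clients, a polynomial-time algorithm with \underline{Re}peated \underline{A}ttention-based \underline{C}lient \underline{S}election (\textsc{ReACS}) attains the Bayes risk from $O(\log^6 n)$ samples per client. Every estimator that is a sum of arbitrary functions of $n^{c}$ clients at a time has asymptotically trivial risk, even with $n^{c}$ samples per client, where $c>0$ is a constant. The reason is a depth theorem: the number of clients that must be examined jointly grows exponentially with the depth of the hierarchy. The lower bound covers all polynomials of degree $n^c$. Hence the low-degree method, a standard predictor of computational hardness, fails on an estimation problem with exchangeable samples, rotational symmetry and Gaussian noise. It fails even for clustering an equal-weight mixture of spherical Gaussians.
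\end{abstract}

\section{Introduction}

Federated learning lets clients train models together without pooling their data \citep{mcmahan}. When the clients have different distributions and few samples each, neither one global model nor purely local training is adequate. Each client has to borrow from the right collaborators, and these must be identified from the same scarce data.

Attention-based methods identify collaborators by the similarity of their models. \textsc{FedAMP} \citep{huang} weights clients by similarity. \textsc{FedACS} \citep{chen} also discards those below a threshold, with the aim of coping with data scarcity. Both methods form a loop, in which the selection made in one round changes the models compared in the next. Their analyses concern convergence to stationary points. Statistical guarantees are available when collaborators are chosen in a single step \citep{marienwald,blanchard}. These results leave open what the loop is for. Can repeated selection find collaborators that a well-designed similarity statistic, computed once, would miss?

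Current theory suggests that it cannot, if the statistic may compare logarithmically many clients at a time. The \emph{low-degree heuristic} holds that, on natural noisy problems, polynomials of degree $O(\log n)$ are as powerful as all polynomial-time algorithms \citep{hopkins,schramm,wein}. It is the main evidence for computational barriers in Gaussian clustering \citep{even,carpentier}. In rank-one models, low-degree polynomials have been proved to match iterative message passing \citep{montanari,zli,fu}.

We show that the loop is far more powerful than this prediction allows. In our model, clients have hidden attributes, and the effect of an attribute depends on the preceding ones. Once the earlier attributes are known, the next is easy to find, and our algorithm \textsc{ReACS} finds them one at a time (Theorem~\ref{thm:upper}). Our main result is that a statistic imitating this process must multiply its order by a large factor for every block of attributes (Theorem~\ref{thm:lower}). Table~\ref{tab:intro} shows the resulting separation. Both theorems are unconditional.

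\begin{table}[h]
\caption{Relative risk $\E\|\hat\theta_i-\theta_i\|^2/\E\|\theta_i\|^2$ on the population of Corollary~\ref{cor:chain}. The number $m$ of samples per client may range from order $\log^6 n$ to order $n^{1/60}/\log^3 n$.}
\centering
\begin{tabular}{l|c}
\toprule
Method & Relative risk\\
\midrule
Output zero & $1$\\
Best polynomial of degree $n^{1/31}$ & $1-o(1)$\\
Best sum of functions of $n^{1/31}$ clients at a time & $1-o(1)$\\
\textsc{ReACS} & $(1+o(1))/m$\\
Bayes estimator that is told every client's attributes & $(1+o(1))/m$\\
\bottomrule
\end{tabular}
\label{tab:intro}
\end{table}

\section{Personalized Federated Learning with Hierarchical Clients}

\subsection{Formulation}

There are $n$ clients. Client $i$ has an optimal model $\theta_i\in\R^d$ and holds $m$ independent samples from $N(\theta_i,I_d)$. Under the squared loss its locally trained model is the sample mean $Y_i\sim N(\theta_i,I_d/m)$. The matrices $\Theta$ and $Y$ have rows $\theta_i$ and $Y_i$. We write $\log$ for the logarithm in base $2$.

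The population has \emph{depth} $L\ge1$ and \emph{memory} $w\ge1$, and we put $K=2^w$. Each client has an independent, uniformly random, hidden attribute vector $x_i\in\{\pm1\}^L$. The \emph{context} of attribute $\ell$ is the string of the $\min\{\ell-1,w\}$ attributes immediately before it. A \emph{node} $v$ is a level $\ell$ together with a value of that context. Let $\cV_\ell$ be the set of nodes of level $\ell$, and let $\cV=\bigcup_\ell\cV_\ell$. A node of level $\ell$ is shared by $N_\ell=n/|\cV_\ell|\ge n/K$ clients on average. For $v\in\cV_\ell$ define
\[
\chi_v(x)=x_\ell\,\one\{\text{the context of $x_\ell$ is that of }v\}.
\]
We also write $\chi_v$ for the vector $(\chi_v(x_i))_{i\le n}\in\{0,\pm1\}^n$. Every node has an independent hidden effect $\mu_v$, and
\begin{equation}\label{eq:model}
\theta_i=\sum_{v\in\cV}\chi_v(x_i)\mu_v,\qquad
\mu_v\sim N\Big(0,\frac{\lambda_\ell}{d}I_d\Big)\ \ (v\in\cV_\ell),\qquad
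\lambda_\ell=\max\Big\{1,\sqrt{d/N_\ell}\Big\}.
\end{equation}
This choice of $\lambda_\ell$ puts all levels on the same footing. At $m=1$, the signal of a level in the similarity matrix of one context is comparable to the noise in that matrix.

Given the effects, the clients are i.i.d. The law of $Y$ is invariant under permutations of the clients and rotations of $\R^d$, and there is no side information. If $w=L$, the nodes form a binary tree and the clients form $K$ clusters. If $w<L$, a client shares different parts of its model with different groups.

\subsection{The proposed method: \textsc{ReACS}}

Each client splits its data into four equal batches. The batch means form matrices $Y^{(1)},\dots,Y^{(4)}$. The server keeps an attention matrix $W$, so that the current aggregated models are $WY$. It compares the \emph{local updates} $R^{(j)}=Y^{(j)}-WY^{(j)}$, which are the steps by which local training would move the clients away from their aggregated models.

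In each round, every previously selected group builds a key from the similarities among its own members. All clients are scored against this key, and those above a threshold in absolute value are selected. The selected clients share one new component of their models, and the signs of their scores define the next groups. In Algorithm~\ref{alg}, a subscript $C$ restricts a matrix to the rows in $C$.

\begin{algorithm}[t]
\caption{The \textsc{ReACS} method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: batch means $Y^{(1)},\dots,Y^{(4)}$ with average $Y$, number of rounds $L$
\STATE Set $W=0$, and let $[n]$ be the only group;
\FOR{round $\ell=1,\dots,L$}
\STATE Compute the local updates $R^{(j)}=(I-W)Y^{(j)}$ for $j=1,\dots,4$;
\FOR{each nonempty group $C$}
\STATE Let $e$ be a leading unit left singular vector of the similarity matrix $S=R^{(1)}_C R^{(2)\top}_C$;
\STATE Form the key $\kappa=\sum_{j\in C}e_jR^{(3)}_j$ and the scores $s_i=\langle R^{(4)}_i,\kappa\rangle$ for all $i\in[n]$;
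\STATE Form the selection vector $z$ with $z_i=\operatorname{sign}(s_i)\,\one\{|s_i|>\frac12\max_j|s_j|\}$;
\ENDFOR
\STATE Keep one copy of each nonzero selection vector, identifying $z$ with $-z$;
\STATE Add $\sum_z zz^\top/\|z\|^2$ to $W$, and replace the groups by the sets $\{i:z_i=1\}$ and $\{i:z_i=-1\}$;
\STATE If there are more than $n$ groups, stop and output $\hat\Theta=0$;
\ENDFOR
\STATE \textbf{Output}: personalized models $\hat\Theta=WY$
\end{algorithmic}
\end{algorithm}

\subsection{Relation to \textsc{FedACS} and to the low-degree method}

\textsc{ReACS} takes from \textsc{FedACS} the loop of thresholded similarity, aggregation and local training. It differs in comparing local updates, in scoring against a key learned by a group, and in its threshold. Recursive bisection by the similarity of updates was used in federated learning by \citet{sattler}, and recursive spectral bisection has been analyzed by \citet{balakrishnan} and \citet{tli}. Our upper bound is in this tradition. The main contribution is the lower bound.

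\citet{schramm} introduced the low-degree mean squared error. \citet{sohn} obtained sharp thresholds by expanding an estimator in the independent variables that generate the data, and we use such an expansion too. These works and the clustering bounds of \citet{even} and \citet{carpentier} treat regimes that are believed to be hard. Here every level is above its spectral threshold once the earlier levels are known, and the obstruction comes from the number of levels.

Several exceptions to the low-degree heuristic are known. For testing, there are constructions designed to refute formal versions of it \citep{holmgren,buhai,mao}, and a subspace problem solved through anti-concentration \citep{jia}. Lattice methods beat low-degree polynomials at clustering when one direction is essentially noiseless \citep{zadik}. Closest in spirit is broadcasting on a known tree below the Kesten--Stigum bound, where belief propagation beats low-degree polynomials \citep{koehler,hmossel}. To our knowledge, no earlier example has exchangeable, rotation-invariant Gaussian data, is solved by a spectral algorithm, and survives a polynomial increase in the noise variance.

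\subsection{Analysis of \textsc{ReACS} and of low-order rules}

We first define the competing class of estimators.

\begin{definition}
A \emph{$k$-wise rule} is a statistic $f(Y)=\sum_{S\subseteq[n],\,|S|\le k}f_S((Y_i)_{i\in S})$, where the $f_S$ are arbitrary square-integrable functions. A vector-valued rule is $k$-wise if all its coordinates are.
\end{definition}

This is coordinate degree \citep{kunisky}, or sample-wise degree \citep{brennan}, with clients as coordinates. The functions $f_S$ may depend on the parameters of the population and need not be efficiently computable. Cosine similarity is $2$-wise. So is the unnormalized \textsc{FedACS} aggregate $\sum_j s_{ij}\one\{s_{ij}>\delta\}Y_j$, where $s_{ij}$ is the cosine similarity of $Y_i,Y_j$ and $\delta$ is fixed. Sums over walks of length less than $k$ in the thresholded similarity graph are $k$-wise, as are all polynomials of degree $k$. Access to the raw samples would not help: conditioning on $Y$ keeps a rule $k$-wise and does not increase its risk.

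\begin{assumption}\label{ass}
We have $K,L,m\le n^{1/30}$ and $n/K\le d\le n$. The number $m$ is a multiple of $4$, and $n$ exceeds an absolute constant.
\end{assumption}

Let $R^*=\frac dm\sum_{\ell}N_\ell^{-1}$. Asymptotically, this is the risk of an oracle that knows all attributes and estimates each effect by a signed average over the clients sharing it.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that, under Assumption~\ref{ass} and for $m\ge C_0(L^2+\log n)$, the following holds. With probability at least $1-n^{-10}$, the selection vectors in every round $\ell$ of Algorithm~\ref{alg} are exactly the $\chi_v$, $v\in\cV_\ell$, up to sign. Moreover, every client satisfies
\[
\E\|\hat\theta_i-\theta_i\|^2\le(1+o(1))R^*.
\]
\end{theorem}

Let $\mathcal F_q$ be the $\sigma$-field generated by all attributes and effects of levels at most $q$.

\begin{theorem}[Depth theorem]\label{thm:lower}
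Under Assumption~\ref{ass}, let $h\le w$, $T$ and $k$ be positive integers with $Th<L$ and
\begin{equation}\label{eq:cond}
2^h\ge\max\Big\{\frac nd,\ (720Lm)^2\Big\},\qquad
32k\log n\le\min\Big\{n^{1/30},\ \Big(\frac{\log n}{5h}\Big)^{T}\Big\}.
\end{equation}
Let $t$ be a square-integrable function of $x_1$, $x_2$ and the effects, with $\E[t\mid\mathcal F_{Th}]=0$. Then every $k$-wise rule $f$ satisfies
\[
|\E[tf(Y)]|\le n^{-1/20}\sqrt{\E t^2\cdot\E f(Y)^2}.
\]
\end{theorem}

\mypara{Remark.} A block of $h$ levels costs \textsc{ReACS} $h$ rounds, and it multiplies the lower bound on $k$ by $\log n/(5h)\ge6$. The proof tracks how many hidden variables deeper than a given level occur in a typical term of $f(Y)$. To use a deep effect, a rule must concentrate on the clients in the right context, which makes it depend on their attributes in the preceding block. We turn this into an inequality between weighted norms (Lemma~\ref{lem:block}). Interpolation then shows that the count shrinks geometrically from one block to the next. Both theorems are proved in Appendix~\ref{app}.

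\section{Results on Two Client Populations}

We use one elementary fact twice. If $|\E[tf]|\le\epsilon\sqrt{\E t^2\,\E f^2}$, then $\E(f-t)^2\ge(1-\epsilon^2)\E t^2$.

\subsection{Overlapping groups: a polynomial gap in local data}

\begin{corollary}\label{cor:chain}
Let $n=K^{30}$, $d=n/K$ and $L=w^3$, with $w\to\infty$. Then $\E\|\theta_i\|^2=L$. Let $m$ be a multiple of $4$ with
\[
C_0(L^2+\log n)\le m\le \frac{n^{1/60}}{720L}.
\]
For every client, \textsc{ReACS} has risk $(1+o(1))L/m$, and no estimator does asymptotically better, even if it is told all attributes. Every $k$-wise rule with $k\le n^{1/30}/(32\log n)$ has risk at least $(1-2/w)L$.
\end{corollary}

\begin{proof}
Here $N_\ell\ge d$, with equality for $\ell>w$. So $\lambda_\ell=1$ and $R^*=(1+o(1))L/m$, and Theorem~\ref{thm:upper} gives the upper bound.

Given the attributes, each coordinate of the effects has posterior covariance $(dI+mJ)^{-1}$, where $J_{uv}=\langle\chi_u,\chi_v\rangle$. By \eqref{eq:good} below, with probability $1-o(1)$ this matrix dominates the diagonal matrix with entries $(1-o(1))/((m+1)N_\ell)$. Thus the Bayes risk given the attributes is at least $(1-o(1))R^*$.

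Finally, apply Theorem~\ref{thm:lower} with $h=T=w$, noting that $\log n/(5h)=6$. A coordinate of $\theta_1$ is the sum of its first $w^2$ levels, which carry a fraction $1/w$ of its variance, and a remainder to which the theorem applies. Its correlation with a $k$-wise rule is therefore at most $w^{-1/2}+n^{-1/20}\le\sqrt{2/w}$. Sum the resulting risk bounds over the coordinates.
\end{proof}

The lower end of the range of $m$ is $O(\log^6n)$. Starting from the upper end, one can multiply the noise variance by $n^{1/60-o(1)}$ and \textsc{ReACS} still succeeds, although low-order rules failed before the noise was added.

\subsection{Clustered clients: spherical Gaussian mixtures}

Now let $w=L$. Given the effects, the local models are i.i.d.\ draws from an equal-weight mixture of $K$ spherical Gaussians, and client selection amounts to clustering.

\begin{corollary}\label{cor:tree}
Let $w=L$, $d=n$ and $\log^{200}n\le K\le n^{1/30}$, with $n$ large. Let $m$ be a multiple of $4$ with $C_0(L^2+\log n)\le m\le\log^3n$. With probability at least $1-n^{-10}$, the final groups of \textsc{ReACS} are exactly the $K$ clusters. However, for $t=\one\{x_1=x_2\}$, every $k$-wise rule with $k\le K^{1/20}$ satisfies
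\[
\E(f(Y)-t)^2\ge(1-4K^{-1/2})\,\E t^2.
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:upper}. For the second, take $h=\lceil8\log\log n\rceil+10$ and $T=\lfloor L/(2h)\rfloor$. The first condition in \eqref{eq:cond} holds because $720Lm\le24\log^4n$. The second holds because $k\le n^{1/600}$ and
\[
\Big(\frac{\log n}{5h}\Big)^T\ge \frac{K^{1/16-o(1)}}{\log n}\ge32K^{1/20}\log n.
\]
The variable $t_0=\E[t\mid\mathcal F_{Th}]$ has $\E t_0^2=2^{-(L-Th)}\E t^2\le K^{-1/2}\E t^2$. Applying Theorem~\ref{thm:lower} to $t-t_0$ bounds the correlation of $f$ with $t$ by $K^{-1/4}+n^{-1/20}\le2K^{-1/4}$.
\end{proof}

The target and the error criterion are those of \citet{even}. For $K=n^{1/30}$, the usual reading of such a bound predicts running time $\exp(n^{\Omega(1)})$, whereas $\log K$ rounds of spectral selection suffice. For polylogarithmic $K$, the corollary shows that $O(\log\log n)$ rounds already beat degree $\log^Cn$, for any fixed $C$.

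\section{Conclusion}

On hierarchical populations, repeated client selection reaches the oracle risk with polylogarithmic local data, while similarity rules of even polynomially large order need polynomially more. For the same reason, a low-degree lower bound for estimation can be misleading when the hidden variables can be learned in stages.

The results have limits. The guarantee is for \textsc{ReACS} in a Gaussian model, and is not a guarantee for \textsc{FedACS} itself. As usual for low-degree estimation, the lower bound concerns mean squared error. It does not cover nonlinear post-processing of a $k$-wise rule, such as normalizing the attention weights. It does not suggest that mixtures with independent centers are easy to cluster. We have not optimized the exponents.

\appendix
\section{Deferred Proofs}\label{app}

All implicit constants are absolute. For $v\in\cV_\ell$ we write $\lambda_v=\lambda_\ell$. We use four standard facts.
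\begin{itemize}
\item[(F1)] An $N\times N'$ standard Gaussian matrix has operator norm at most $\sqrt N+\sqrt{N'}+s$ with probability at least $1-e^{-s^2/2}$ \citep{vershynin}.
\item[(F2)] Suppose the two largest singular values of $S_0$ differ by $\Delta>0$. Then the leading unit left singular vectors of $S$ and $S_0$ are, up to sign, within $O(\|S-S_0\|/\Delta)$ of each other \citep{wedin}.
\item[(F3)] A polynomial $F$ of degree $r$ in independent uniform signs and standard Gaussians has $\|F\|_4^2\le3^r\|F\|_2^2$. Under the standard Gaussian measure, the operator $U_s\phi(y)=\E\phi(sy+\sqrt{1-s^2}Z)$ multiplies Hermite polynomials of degree $j$ by $s^j$. The operator $U_{1/\sqrt3}$ is a contraction from $L^{4/3}$ to $L^2$ and from $L^2$ to $L^4$ \citep{odonnell}.
\item[(F4)] Let $\bar\phi$ be the average of a symmetric square-integrable kernel $\phi$ over all $k$-subsets of $N$ i.i.d.\ variables. There are numbers $\sigma_j^2\ge0$ such that $\E\phi^2=\sum_{j=0}^k\binom kj\sigma_j^2$ and $\E\bar\phi^2=\sum_{j=0}^k\binom kj^2\binom Nj^{-1}\sigma_j^2$ \citep{hoeffding}. In particular, $\E\phi^2\le N^k\E\bar\phi^2$.
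\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}

The \emph{true groups} of level $\ell$ are the sets $\{i:\chi_u(x_i)=1\}$ and $\{i:\chi_u(x_i)=-1\}$ for $u\in\cV_{\ell-1}$. The only true group of level $1$ is $[n]$. A true group $C$ of level $\ell$ lies in the support of exactly one $\chi_v$ with $v\in\cV_\ell$, and every $v\in\cV_\ell$ arises in this way. Also $\E|C|\in\{N_\ell/2,N_\ell\}$. Put
\[
W_\ell=\sum_{\ell'<\ell}\ \sum_{u\in\cV_{\ell'}}\chi_u\chi_u^\top/\|\chi_u\|^2 .
\]
We show that, with high probability, lines 6--8 return $\pm\chi_v$ for every true group $C$ when run with $W=W_\ell$. Induction on $\ell$ then gives the first claim. The true groups and the matrices $W_\ell$ do not depend on the noise, so the same four batches can be used in every round.

\mypara{Step 1: the signal.} We have $|\cV|\le n^{1/15}$, $1\le\lambda_\ell\le\sqrt K$ and $\lambda_\ell/\sqrt d\le\sqrt{K/n}$. By the inequalities of Bernstein and Hoeffding, with probability $1-\exp(-n^{\Omega(1)})$, all $u,u'\in\cV$ and all true groups $C$ satisfy
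\begin{equation}\label{eq:good}
\big|\langle\mu_u,\mu_{u'}\rangle-\lambda_u\one\{u=u'\}\big|\le n^{-0.45},\qquad
\big|J^C_{uu'}-\E J^C_{uu'}\big|\le n^{0.51},
\end{equation}
where $J^C_{uu'}=\sum_{i\in C}\chi_u(x_i)\chi_{u'}(x_i)$. Let $C$ have level $\ell$, and let $u\ne u'$ have levels at least $\ell$. Then $\E J^C_{uu'}=0$, because either the supports are disjoint or the deeper attribute is an independent sign. If $u$ has level $\ell+j$, then
\begin{equation}\label{eq:decay}
\E J^C_{uu}\le2^{-\min\{j,w\}}\E|C|,\qquad \lambda_u\le2^{\min\{j,w\}/2}\lambda_\ell .
\end{equation}

Fix attributes and effects satisfying \eqref{eq:good}. The Gram matrix of the vectors $\chi_u/\|\chi_u\|$ is $I+o(1)$ in operator norm. Hence $0\preceq W_\ell\preceq(1+o(1))I$ and $\|I-W_\ell\|\le1$. Moreover, $\Theta^\top\chi_u/\|\chi_u\|^2$ is within $O(|\cV|K^{5/4}n^{-0.49})$ of $\mu_u$. Each client meets $L$ nodes, so the rows of $B=(I-W_\ell)\Theta$ satisfy
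\begin{equation}\label{eq:rows}
\Big\|B_i-\sum_{\ell'\ge\ell}\sum_{u\in\cV_{\ell'}}\chi_u(x_i)\mu_u\Big\|=O(n^{-0.34})\qquad(1\le\ell\le L+1).
\end{equation}
It follows that $\|B_i\|^2=O(L\sqrt K)=O(n^{0.05})$ and, entry by entry,
\begin{equation}\label{eq:gram}
BB^\top=\sum_{\ell'\ge\ell}\sum_{u\in\cV_{\ell'}}\lambda_u\chi_u\chi_u^\top+O(n^{-0.3}).
\end{equation}

Fix a true group $C$ of level $\ell$, with node $v$. Write $N=|C|$ and $\lambda=\lambda_\ell$, and let $y$ be the restriction of $\chi_v/\sqrt N$ to $C$, which is a unit vector. Since $N\ge N_\ell/3$, we have $N+\sqrt{Nd}=O(\lambda N)$. Equations \eqref{eq:good}, \eqref{eq:decay} and \eqref{eq:gram} give three properties of $\Gamma=BB_C^\top$:
\begin{enumerate}
\item[(a)] $\|\Gamma y-\lambda\sqrt N\chi_v\|_\infty=O(n^{-0.3}\lambda\sqrt N)$;
\item[(b)] $\Gamma_C=\lambda Nyy^\top+E$, where $\|E\|\le\frac34\lambda N$ and $\|Ey\|=O(n^{-0.3}\lambda N)$;
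\item[(c)] every row of $\Gamma$ has Euclidean norm at most $2L\lambda\sqrt N$.
\end{enumerate}
For (a), the deeper levels contribute at most $L\sqrt Kn^{0.51}/\sqrt N$ to each entry. For (b), their contribution to $\Gamma_C$ has the same norm as the matrix $(\sqrt{\lambda_u\lambda_{u'}}J^C_{uu'})$ indexed by the deeper nodes. That matrix has diagonal entries at most $(2^{-1/2}+o(1))\lambda N$ and off-diagonal absolute row sums $o(N)$. The bound on $Ey$ follows from (a). For (c), each level contributes a vector of norm at most $(1+o(1))\lambda\sqrt N$ to a row.

\mypara{Step 2: the key.} The batches have noise variance $\sigma^2=4/m$, and $n^{-0.3}\le\sigma\le1$. In distribution, $R_C^{(j)}=B_C+\sigma PZ_j$, where $P$ is a fixed $N\times N$ contraction and the $Z_j$ are independent $N\times d$ standard Gaussian matrices. For a fixed $N\times d$ matrix $A$, applying (F1) on its row space gives $\|AZ_j^\top\|\le3\|A\|\sqrt N$ with probability $1-e^{-N/2}$. Use this for $A=B_C$, which has $\|B_C\|^2\le2\lambda N$, and conditionally for $A=Z_1$. With probability $1-4e^{-N/2}$,
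\[
\|S-\Gamma_C\|=O\big(\sigma\sqrt\lambda N+\sigma^2(N+\sqrt{Nd})\big)=O(\sigma\lambda N).
\]
By (b), the matrix $S_0=\lambda Nyy^\top+(I-yy^\top)E(I-yy^\top)$ has leading singular vector $y$ and gap at least $\lambda N/4$, and $\|S-S_0\|=O(\sigma\lambda N)$. By (F2), $\|e-y\|=O(\sigma)$ after a choice of sign.

\mypara{Step 3: the scores.} Condition on the first two batches. Then $\kappa=B_C^\top e+\sigma\zeta$ and $R_i^{(4)}=B_i+\sigma\zeta_i$, where $\zeta$ and $\zeta_i$ are independent centered Gaussian vectors with covariance at most $I_d$. Thus
\[
s_i=(\Gamma e)_i+\sigma\langle B_i,\zeta\rangle+\sigma\langle\zeta_i,\kappa\rangle .
\]
With probability $1-e^{-\Omega(d)}$ we have $\|\kappa\|=O(\sqrt{\lambda N}+\sqrt d)=O(\lambda\sqrt N)$. Also $\|B_i\|\le\sqrt N$. By (a), (c) and Gaussian tail bounds, with probability at least $1-n^{-12}$,
\[
\max_i\Big|\frac{s_i}{\lambda\sqrt N}-\chi_v(x_i)\Big|=O\big(\sigma(L+\sqrt{\log n})\big)\le\frac1{10},
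\]
provided $C_0$ is large. Line 8 then returns $\chi_v$. A union bound over the at most $2|\cV|$ true groups proves the first claim.

\mypara{Step 4: the risk.} On the event just described, $\hat\Theta=WY$ with $W=W_{L+1}$. Given attributes and effects satisfying \eqref{eq:good}, row $i$ of $W_{L+1}Y$ has squared bias $O(n^{-0.68})$ by \eqref{eq:rows}. Its variance is
\[
\frac dm(W^2)_{ii}\le\frac dm\|W\|W_{ii}\le(1+o(1))R^* .
\]
The complement of the event has probability at most $n^{-10}$. The algorithm always has $\|W\|\le nL$, so $\E\|\hat\theta_i-\theta_i\|^4=O(n^8L^4)$. By Cauchy--Schwarz, the complement contributes $O(L^2/n)$ to the risk. Both error terms are $o(R^*)$, because $R^*\ge d/(mn)\ge n^{-1/15}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first treat polynomials, and we give them $m'=36m$ samples per client. The extra samples are used in the final reduction from $k$-wise rules. After rescaling, the observations are
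\begin{equation}\label{eq:scaled}
Y'_{ic}=\sum_{v}\tau_v\chi_v(x_i)g_{vc}+Z_{ic},\qquad \tau_v^2=\tau_\ell^2=m'\lambda_\ell/d\quad(v\in\cV_\ell),
\end{equation}
where $c\in[d]$ and all $g_{vc}$, $Z_{ic}$ are independent standard Gaussians. Set
\[
M=n^{1/30},\qquad D=\lceil3k\log n\rceil,\qquad a=2^{h/2},\qquad b=n^{1/10},\qquad\rho=ab,\qquad\gamma=\frac{\log a}{\log b}=\frac{5h}{\log n}.
\]
Assumption~\ref{ass} and \eqref{eq:cond} imply
\begin{equation}\label{eq:params}
K,L,D\le M,\qquad \tau_\ell\le\frac M{\sqrt n},\qquad 20Lm'\le a\le n^{1/60},\qquad\gamma\le\frac16,\qquad 8D\gamma^T\le1 .
\end{equation}
For the bound on $\tau_\ell$, use $\tau_\ell^2\le m'\sqrt{K/(nd)}\le m'K/n$. We also have $D\le\min\{d,N_\ell\}$. For $\ell>h$ we have $N_\ell\le n/2^h\le d$, and so
\begin{equation}\label{eq:snr}
\tau_\ell^2\sqrt{dN_\ell}=m'\qquad(\ell>h).
\end{equation}

From now on $\|\cdot\|$ is the $L^2$ norm of a random variable. Functions of $(x,g,Z)$ have an orthonormal basis whose elements are a product of distinct attributes $x_{i\ell}$ times a normalized Hermite polynomial in $(g,Z)$. Call client $i$ \emph{$q$-active} in a basis function if that function contains some $x_{i\ell}$ with $\ell>q$. Let $\cN_q$ be the operator that multiplies each basis function by
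\[
\#\{\text{$q$-active clients}\}+\big(\text{its degree in the variables $g_{vc}$ of levels greater than $q$}\big).
\]
Let $F$ be a nonzero polynomial of degree at most $D$ in $Y'$, regarded as a function of $(x,g,Z)$. Every basis function in its expansion involves the attributes of at most $D$ clients and has degree at most $D$ in $(g,Z)$. In particular, $\cN_q\le2D$ on these basis functions.

We need the standard bounds for the Gaussian lowering operator $\partial_z$ and its adjoint $\partial_z^*=z-\partial_z$.

\begin{lemma}\label{lem:gauss}
Let $G$ and $G_j$ have degree at most $D$, and $G'_j$ degree at most $D-1$, in independent standard Gaussians. Their coefficients may depend on other independent variables. For derivatives $\partial_j$ in distinct Gaussian variables,
\begin{equation}\label{eq:g1}
\sum_j\|\partial_jG\|^2\le D\|G\|^2,\qquad\Big\|\sum_j\partial_j^*G'_j\Big\|^2\le D\sum_j\|G'_j\|^2 .
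\end{equation}
For derivatives $\partial_{ij}$, $(i,j)\in I\times J$, in distinct Gaussian variables,
\begin{equation}\label{eq:g2}
\sum_{i\in I}\Big\|\sum_{j\in J}\partial_{ij}G_j\Big\|^2\le(|J|+D)\sum_{j\in J}\|G_j\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The operator $\sum_j\partial_j^*\partial_j$ multiplies a Hermite polynomial by its degree in the chosen variables. This gives the first bound in \eqref{eq:g1}, and the second is its dual. For \eqref{eq:g2} we bound the adjoint map. The commutation relation $\partial_{ij}\partial_{i'j}^*=\partial_{i'j}^*\partial_{ij}+\one\{i=i'\}$ gives
\[
\sum_j\Big\|\sum_i\partial^*_{ij}G'_i\Big\|^2=|J|\sum_i\|G'_i\|^2+\sum_{i,i',j}\langle\partial_{i'j}G'_i,\partial_{ij}G'_{i'}\rangle .
\]
By Cauchy--Schwarz and \eqref{eq:g1}, the last sum is at most $\sum_{i,i',j}\|\partial_{i'j}G'_i\|^2\le D\sum_i\|G'_i\|^2$.
\end{proof}

The next lemma is the core of the proof. A small weight $a$ on the variables beyond level $p$ controls a large weight $b$ on those beyond level $p+h$.

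\begin{lemma}\label{lem:block}
If $p\ge0$ and $q=p+h<L$, then $\|b^{\cN_q}F\|\le(1+n^{-1/6})\,\|a^{\cN_p}F\|$.
\end{lemma}

\begin{proof}
Condition on $\xi=(x_{i\ell})_{i\le n,\,\ell\le p}$. In Steps 1--4 all norms and expectations are conditional on $\xi$. The operators $\cN_p$ and $\cN_q$ act only on the remaining variables. Call a node \emph{deep} if its level exceeds $q$.

For a deep node $v\in\cV_\ell$, let $I_v$ be the set of clients whose revealed attributes agree with the context of $v$. If $i\notin I_v$, then $\chi_v(x_i)=0$. If $i\in I_v$, then $\chi_v(x_i)\neq0$ with probability
\[
\pi_\ell=2^{-\min\{\ell-1-p,\,w\}}\le2^{-h}=a^{-2}.
\]
As a function of $\xi$, the size $|I_v|$ is binomial with mean $N_\ell/\pi_\ell$. Call $\xi$ \emph{good} if $|I_v|\le2N_\ell/\pi_\ell$ for every deep node. Until Step 5, assume that $\xi$ is good.

\mypara{Step 1: weighted norms.} Put $\|G\|_*=\|a^{\cN_p}b^{\cN_q}G\|$. The weight of a basis function is a product. Client $i$ contributes the factor $\rho$ if it is $q$-active, $a$ if it is $p$-active but not $q$-active, and $1$ otherwise. Each degree in a deep variable $g_{vc}$ contributes $\rho$. The noise $Z$ has no weight, so Lemma~\ref{lem:gauss} holds in $\|\cdot\|_*$ for the derivatives $\partial_{ic}=\partial/\partial Z_{ic}$.

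Let $\|G\|_i$ be the same norm with the factor of client $i$ omitted. Let $\E_i$ average over the unrevealed attributes of client $i$. Then
\begin{equation}\label{eq:norms}
\|G\|_i\le\|G\|_*\le\rho\|G\|_i,\qquad\|G\|_i^2=\E_i\|G(x_i,\cdot)\|_*^2 ,
\end{equation}
where $G(x_i,\cdot)$ denotes $G$ with $x_i$ frozen. Client $i$ is $p$-active in every term of $G-\E_iG$. Hence, for deep $v\in\cV_\ell$,
\begin{equation}\label{eq:local}
\|\chi_v(x_i)G\|_i\le\sqrt{\pi_\ell}\,\|\E_iG\|_*+\|G-\E_iG\|_i\le\frac2a\|G\|_* .
\end{equation}

Let $\Delta_i$ be the projection onto the basis functions in which $i$ is $q$-active, and let $\delta_{vc}=\partial/\partial g_{vc}$. Normalize $F$ so that $\|F\|_*=1$; if it vanishes given $\xi$, there is nothing to prove. Define
\[
X^2=\sum_i\|\Delta_iF\|_i^2,\qquad Q_\ell^2=\sum_{v\in\cV_\ell}\sum_c\|\delta_{vc}F\|_*^2\quad(\ell>q).
\]
The squared weighted coefficients of $F$ form a probability distribution on the basis functions. We have $\|\Delta_iF\|_*=\rho\|\Delta_iF\|_i$, and a deep derivative $\delta_{vc}$ lowers the weight by the factor $\rho$. So the mean of $\cN_q$ under this distribution is
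\begin{equation}\label{eq:eta}
\eta=\rho^2\Big(X^2+\sum_{\ell>q}Q_\ell^2\Big).
\end{equation}
We show that $\eta$ is small by bounding $X$ and the $Q_\ell$ in terms of each other. Both bounds use the fact that $F$ depends on $(x,g,Z)$ only through $Y'$.

\mypara{Step 2: attributes are controlled by effects.} For deep $v$ define
\[
H_{iv}=\tau_v\sum_cg_{vc}\partial_{ic}=\tau_v\sum_c(\delta_{vc}+\delta_{vc}^*)\partial_{ic},\qquad H_i=\sum_{v\text{ deep}}\chi_v(x_i)H_{iv}.
\]
These operators preserve the space of functions $G$ of degree at most $D$ in $(g,Z)$. Apply \eqref{eq:g2} to the terms with $\delta_{vc}$. Apply both parts of \eqref{eq:g1} to the terms with $\delta_{vc}^*$, which raises the weight by the factor $\rho$. This gives
\begin{equation}\label{eq:field}
\Big(\sum_i\|H_{iv}G\|_*^2\Big)^{1/2}\le\tau_v\sqrt{2d}\,\Big(\sum_c\|\delta_{vc}G\|_*^2\Big)^{1/2}+\tau_v\rho D\|G\|_* .
\end{equation}
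By \eqref{eq:g1} we also have $\sum_c\|\delta_{vc}G\|_*^2\le D\rho^{-2}\|G\|_*^2$. For each value of $x_i$, at most $L$ terms of $H_i$ are nonzero. By \eqref{eq:norms}, \eqref{eq:field} and \eqref{eq:params}, the operator norm of $H_i$ with respect to $\|\cdot\|_i$ is therefore at most
\[
\frac{LM}{\sqrt n}\Big(\frac{\sqrt{2dD}}\rho+\rho D\Big)\le\frac{\sqrt2M^{5/2}}{\rho}+\frac{M^3\rho}{\sqrt n}=o(1).
\]
In particular it is at most $1$.

By Taylor's formula, $\exp(-H_i)$ translates $Z_i$ by $-\sum_{v\text{ deep}}\tau_v\chi_v(x_i)g_v$. This removes the deep effects from row $i$ of \eqref{eq:scaled}. So $\exp(-H_i)F$ does not depend on any $x_{i\ell}$ with $\ell>q$, which means that $\Delta_i\exp(-H_i)F=0$. Consequently
\[
\|\Delta_iF\|_i\le\|(I-\exp(-H_i))F\|_i\le\sum_{j\ge1}\frac{\|H_iF\|_i}{j!}\le2\|H_iF\|_i .
\]
The functions $\chi_v$ of one level have disjoint supports, so \eqref{eq:local} gives
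\[
\|H_iF\|_i\le\frac2a\sum_{\ell>q}\Big(\sum_{v\in\cV_\ell}\|H_{iv}F\|_*^2\Big)^{1/2}.
\]
Take the $\ell_2$ norm over $i$. Minkowski's inequality, \eqref{eq:field} and $|\cV_\ell|\le K$ yield
\begin{equation}\label{eq:X}
X\le\frac4a\sum_{\ell>q}\Big(\tau_\ell\sqrt{2d}\,Q_\ell+\tau_\ell\rho D\sqrt K\Big).
\end{equation}

\mypara{Step 3: effects are controlled by attributes.} Let $v\in\cV_\ell$ be deep. By the chain rule,
\[
\delta_{vc}F=\tau_\ell\sum_{i\in I_v}\partial_{ic}\big(\chi_v(x_i)F\big)=\tau_\ell\sum_{i\in I_v}\partial_{ic}\psi_{iv}+\tau_\ell\sum_{i\in I_v}\partial_{ic}\omega_{iv},
\]
where $\psi_{iv}=\E_i[\chi_v(x_i)F]$ and $\omega_{iv}=(I-\E_i)[\chi_v(x_i)F]$.

Fix $i$. The functions $\chi_v(x_i)$ with $v\in\cV_\ell$ and $i\in I_v$ are orthogonal, have squared norm $\pi_\ell$, and lie in the range of $\Delta_i$. Bessel's inequality gives $\sum_{v\in\cV_\ell}\|\psi_{iv}\|_*^2\le\pi_\ell\|\Delta_iF\|_i^2$. Now use \eqref{eq:g2} with the inner sum running over $I_v$:
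\[
\sum_{v\in\cV_\ell}\sum_c\Big\|\sum_{i\in I_v}\partial_{ic}\psi_{iv}\Big\|_*^2\le\Big(\frac{2N_\ell}{\pi_\ell}+D\Big)\pi_\ell X^2\le3N_\ell X^2 .
\]

In every term of $\partial_{ic}\omega_{iv}$, client $i$ is $p$-active and at most $D+1$ clients are $p$-active. Thus, for fixed $v$ and $c$, a given basis function occurs for at most $D+1$ values of $i$. Apply Cauchy--Schwarz to each coefficient, then \eqref{eq:norms}, then the disjointness of the supports and \eqref{eq:g1}:
\[
\sum_{v\in\cV_\ell}\sum_c\Big\|\sum_{i\in I_v}\partial_{ic}\omega_{iv}\Big\|_*^2
\le(D+1)\rho^2\sum_{i,c}\sum_{v\in\cV_\ell}\|\chi_v(x_i)\partial_{ic}F\|_i^2\le(D+1)D\rho^2 .
\]
The last two displays give
\begin{equation}\label{eq:Q}
Q_\ell\le\tau_\ell\sqrt{3N_\ell}\,X+2\tau_\ell\rho D .
\end{equation}

\mypara{Step 4: combining the two bounds.} Substitute \eqref{eq:Q} into \eqref{eq:X}. By \eqref{eq:snr} and \eqref{eq:params}, the coefficient of $X$ on the right is at most $4\sqrt6\,Lm'/a\le\sqrt6/5<1/2$. Since $L\le a$, the other terms total $O(M^3\rho/\sqrt n)$. Hence
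\[
X=O(M^3\rho/\sqrt n),\qquad Q_\ell=O(M^4\rho/\sqrt n).
\]
By \eqref{eq:eta} and $\rho\le n^{7/60}$, we get $\eta=O(M^9\rho^4/n)=O(n^{-7/30})$.

The quantity $\|a^{\cN_p}F\|^2$ is the mean of $b^{-2\cN_q}$ under the distribution of Step 1. By Jensen's inequality it is at least $b^{-2\eta}$. Undoing the normalization, for every good $\xi$ we have
\[
\|b^{\cN_q}F\|^2\le\|F\|_*^2\le b^{2\eta}\|a^{\cN_p}F\|^2\le(1+n^{-1/5})\|a^{\cN_p}F\|^2 .
\]

\mypara{Step 5: removing the conditioning.} By Chernoff's bound, $\xi$ fails to be good with probability at most $LKe^{-n/(3K)}$. For every $\xi$, the conditional value of $\|b^{\cN_q}F\|^2$ is at most $b^{4D}\E[F^2\mid\xi]$. The function $F$ has degree at most $(w+2)D$ in $(x,g,Z)$. By Cauchy--Schwarz and (F3), the values of $\xi$ that are not good contribute at most
\[
b^{4D}\,3^{(w+2)D}\big(LKe^{-n/(3K)}\big)^{1/2}\,\E F^2\le n^{-1}\E F^2 .
\]
Averaging over $\xi$ and using $\|F\|\le\|a^{\cN_p}F\|$ proves the lemma.
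\end{proof}

\begin{lemma}\label{lem:poly}
For $t$ as in Theorem~\ref{thm:lower}, every polynomial $F$ of degree at most $D$ in $Y'$ satisfies $|\E[tF]|\le2b^{-3/4}\|t\|\|F\|$.
\end{lemma}

\begin{proof}
Normalize $\|F\|=1$ and put $\Psi_p=\ln\|b^{\cN_p}F\|$. Since $a=b^\gamma$ with $\gamma\le1$, Jensen's inequality gives $\|a^{\cN_p}F\|\le\|b^{\cN_p}F\|^\gamma$. Lemma~\ref{lem:block} thus implies
\[
\Psi_{p+h}\le\gamma\Psi_p+n^{-1/6}.
\]
Starting from $\Psi_0\le2D\ln b$ and using \eqref{eq:params}, we obtain
\[
\Psi_{Th}\le2D\gamma^T\ln b+2n^{-1/6}\le\tfrac14\ln b+\ln2 .
\]
The basis functions with $\cN_{Th}=0$ depend only on $\mathcal F_{Th}$ and $Z$, so $t$ is orthogonal to all of them. Therefore
\[
|\E[tF]|\le\|b^{-\cN_{Th}}t\|\,\|b^{\cN_{Th}}F\|\le b^{-1}\|t\|\cdot2b^{1/4}.\qedhere
\]
\end{proof}

\mypara{From polynomials to $k$-wise rules.} Rescale $Y$ to have unit noise variance. We may then couple it with \eqref{eq:scaled} by $Y=Y'/6+\sqrt{35/36}\,Z''$, where $Z''$ is an independent standard Gaussian matrix.

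Let $f$ be a $k$-wise rule with $\|f(Y)\|\le1$. Averaging $f$ over the permutations of clients $3,\dots,n$ preserves $\E[tf]$ and does not increase its norm. So we may assume that
\[
f(Y)=\binom{n-2}k^{-1}\sum_{S\subseteq\{3,\dots,n\},\,|S|=k}\phi(Y_1,Y_2,Y_S),
\]
where $\phi$ is square-integrable and symmetric in its last $k$ arguments. Given $g$, $Y_1$ and $Y_2$, the other rows are i.i.d. Hence $\E\phi^2\le n^k$ by (F4).

Let $\nu$ be the standard Gaussian measure on $\R^{(k+2)\times d}$. Let $\Lambda$ and $\Lambda'$ be the densities, relative to $\nu$, of $k+2$ rows of $Y$ and of $Y'$. We claim that
\begin{equation}\label{eq:renyi}
\E_\nu\Lambda^{-2}\le2,\qquad\E_\nu(\Lambda')^2\le2 .
\end{equation}
By convexity it suffices to prove this given the attributes. In either case the $d$ columns are then independent $N(0,I+\Sigma)$ vectors, where $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le(k+2)\sum_\ell\tau_\ell^2\le3M^4/n$. In each column, an eigenvalue $s$ of $\Sigma$ contributes the factor $(1+s)^{3/2}(1+3s)^{-1/2}$ to the first expectation, or $(1-s^2)^{-1/2}$ to the second. Both factors are at most $\exp(2s^2)$ for $s\le1/2$. So both expectations are at most $\exp(2d(\operatorname{tr}\Sigma)^2)=1+o(1)$, which proves \eqref{eq:renyi}.

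By H\"older's inequality and \eqref{eq:renyi},
\[
\|\phi\|_{L^{4/3}(\nu)}\le(\E_\nu\Lambda\phi^2)^{1/2}(\E_\nu\Lambda^{-2})^{1/4}\le2n^{k/2}.
\]
Split $U_{1/6}\phi=\phi_{\le}+\phi_>$ into its Hermite components of degree at most $D$ and greater than $D$. Since $U_{1/6}=U_{1/\sqrt3}U_{1/2}U_{1/\sqrt3}$, fact (F3) gives $\|\phi_>\|_{L^4(\nu)}\le2^{-D}\cdot2n^{k/2}$. By Cauchy--Schwarz, \eqref{eq:renyi} and $D\ge3k\log n$,
\[
\|\phi_>(Y'_1,Y'_2,Y'_S)\|\le4\cdot2^{-D}n^{k/2}\le1/n .
\]

Let $F$ be the average of $\phi_\le(Y_1',Y_2',Y_S')$ over $S$. This is a polynomial of degree at most $D$ in $Y'$. Let $\tilde f$ be the expectation of $f(Y)$ over $Z''$, which is the average of $(U_{1/6}\phi)(Y_1',Y_2',Y'_S)$ over $S$. Then $\|\tilde f-F\|\le1/n$, $\|\tilde f\|\le1$ and $\E[t\tilde f]=\E[tf(Y)]$. By Lemma~\ref{lem:poly},
\[
|\E[tf(Y)]|\le\Big(2n^{-3/40}\big(1+\tfrac1n\big)+\tfrac1n\Big)\|t\|\le n^{-1/20}\|t\| .
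\]
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
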